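\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Nash Equilibrium Seeking Beyond Monotonicity:\\ Speed Coordination Solves Lipschitz Uniform P-Games in Fixed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that gradient play reaches Nash equilibria well outside the monotone and potential classes if the players coordinate their speeds. In the proposed dynamics only the players with the largest optimality gap move, each in a descent direction of its own cost. Costs are convex in the player's own action, and action sets are closed and convex. In every uniform P-game with a Lipschitz pseudo-gradient, the equilibrium is reached exactly, within an explicit time that does not depend on the initial condition. Suitably tuned continuous and discrete-time versions converge in fixed time and linearly, respectively. For scalar unconstrained actions and $\mathcal{C}^2$ costs, a model-free version has semi-global practical fixed-time convergence. With other gaps, the same priority rule converges globally and asymptotically in locally Lipschitz P$_0$-games, if the action sets are compact, or if the actions are scalar and unconstrained and the equilibrium set is nonempty and bounded. For smooth games with scalar unconstrained actions this class is maximal: if the P$_0$ property fails, then freezing some players and adding linear costs produces an isolated equilibrium that no memoryless, time-invariant improvement dynamics can stabilize.
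\end{abstract}

\section{Introduction}
A player in a non-cooperative game can be expected to change its action only in a direction that lowers its own cost. Gradient play is the simplest behavior of this kind, and it underlies many Nash equilibrium seeking (NES) algorithms, including the model-free ones of \cite{Frihauf}. Its convergence theory rests on a potential, on monotonicity or a variant of it, or on diagonal dominance. Without such structure it can diverge, even in a quadratic game with a unique equilibrium.

Poveda, Krsti\'c and Ba\c{s}ar \cite{PKB} brought fixed-time stability \cite{Polyakov} to model-free NES. Their players use a communication network for a single purpose, which is to agree on a common \emph{speed}. The direction of each player still comes from its own cost. They treat potential games and strongly monotone games, and the fixed-time and prescribed-time results of \cite{PKB2,FengHu,Tang} also concern these classes. Since a common speed only reparametrizes time, it cannot help when gradient play diverges. This raises the question that we study: \emph{which games can be solved if the network may assign different speeds to different players, but may not alter their directions?}

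The natural candidates are the uniform P-games and their limiting case, the P$_0$-games. These classes go back to Gale and Nikaido \cite{GN,MR}, and the uniform P property is a standard condition for existence and uniqueness of equilibria \cite{FP,Parise}. Convergence results for best-response schemes, however, use stronger conditions, such as block diagonal dominance \cite{Scutari,Parise}. For scalar actions, P-matrix systems can be stabilized by widely separated constant gains tuned to the problem \cite{FF,McFadden}. We show in Section \ref{sec_examples} that gains which work for a whole family of games may have to be exponentially far apart. Fixed-time flows for non-monotone problems can also be built from the Jacobian of the pseudo-gradient \cite{AGN}. They use second-order information, and they do not restrict the players to their own descent directions.

We answer the question with one priority rule: \emph{only the players with the largest optimality gap move}. For costs that are convex in the player's own action, and locally Lipschitz pseudo-gradients, we prove the following.
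\begin{enumerate}
\item One first-order law gives exact and global fixed-time convergence in all uniform P-games. Actions may be vectors. They may be constrained to closed convex sets if the pseudo-gradient is globally Lipschitz (Theorem \ref{thm1}).
\item Under a global Lipschitz bound, a continuous version converges in fixed time and a discrete-time version converges linearly, once a parameter is small enough (Theorem \ref{thm2}). For scalar unconstrained actions and $\mathcal{C}^2$ costs, this extends the semi-global practical model-free result of \cite{PKB} to uniform P-games (Theorem \ref{thm3}).
\item With other gaps, the rule converges globally and asymptotically in P$_0$-games with compact action sets, or with scalar unconstrained actions and a nonempty bounded equilibrium set (Theorem \ref{thm4}).
\item For smooth games with scalar unconstrained actions, the P$_0$ property is necessary and sufficient for memoryless, time-invariant improvement dynamics to stabilize all isolated equilibria of all games obtained by freezing players and adding linear costs (Theorem \ref{thm5}).
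\end{enumerate}
To our knowledge, no game-independent improvement dynamics were known to converge throughout either class.

Several ingredients are classical. Relaxing the largest residual is Southwell's rule \cite{Southwell}. Variable learning rates were used in \cite{WoLF} to make gradient play converge in $2\times2$ games. The price adjustment processes of \cite{LT} also keep several residuals tied, but they may reverse direction. Our gaps are storage functions of the kind used for monotone games in \cite{HS,FoxShamma}, where their \emph{sum} is the Lyapunov function. We differentiate their \emph{maximum}, as is done for fluid models in \cite{DaiWeiss}. The converse uses the index obstruction of \cite{DR}. The new observation is that tied gaps have equal derivatives almost everywhere, so one player with a decreasing gap is enough, and the P property supplies that player.

Section \ref{sec_notation} fixes the notation, and Section \ref{sec_main} states the dynamics and the theorems. Section \ref{sec_proofs} contains the proofs, Section \ref{sec_examples} gives examples, and Section \ref{sec_conclusions} concludes.

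\section{Notation and Definitions}
\label{sec_notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $[r]_+:=\max\{r,0\}$, $\Pi_K$ for the projection on a closed convex set $K$, and $\Delta$ for the unit simplex of $\R^N$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\R_{\geq0}$. A square matrix is a \emph{P-matrix} (\emph{P$_0$-matrix}) if all its principal minors are positive (nonnegative).

We consider systems
\begin{equation}\label{DI}
u\in U,\qquad \dot u\in F(u),
\end{equation}
where $U$ is closed and convex. We call $F$ \emph{regular} if it is upper semicontinuous and each $F(u)$ is a nonempty compact convex subset of the tangent cone of $U$ at $u$. Solutions are locally absolutely continuous, stay in $U$, and satisfy \eqref{DI} almost everywhere (a.e.). For regular $F$, a solution starts from every point of $U$, and every bounded maximal solution is complete, i.e., defined on $[0,\infty)$ \cite[Ch. 4]{AC}.

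A point $u^*$ is \emph{fixed-time stable with bound $T$} if all maximal solutions are complete and, for some $\chi\in\mathcal{K}_\infty$, they satisfy $|u(t)-u^*|\leq\chi(|u(0)-u^*|)$ for $t\geq0$ and $u(t)=u^*$ for $t\geq T$. A compact set is \emph{uniformly globally asymptotically stable} (UGAS) if it is Lyapunov stable, and the maximal solutions from any compact set are complete, are uniformly bounded, and converge to it uniformly.

\section{Speed-Coordinated Nash Equilibrium Seeking Dynamics}
\label{sec_main}
Each player $i\in\{1,\ldots,N\}$ chooses $u_i\in U_i\subset\R^{n_i}$ and has a cost $J_i(u)$. Let $U:=\prod_iU_i\subset\R^n$ and $G_i:=\nabla_{u_i}J_i$, and let $G:=(G_1,\ldots,G_N)$ be the pseudo-gradient.
\begin{assumption}\label{A1}
Each $U_i$ is nonempty, closed and convex. Each $J_i$ is $\mathcal{C}^1$ and convex in $u_i$, and $G$ is locally Lipschitz on $U$. \QEDB
\end{assumption}

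Under this assumption, $u\in U$ is a Nash equilibrium if and only if, for every $i$, the vector $g_i=G_i(u)$ satisfies
\begin{equation}\label{VI}
\ip{g_i}{z-u_i}\geq0,\qquad\forall z\in U_i.
\end{equation}

\subsection{Nash Equilibrium Seeking Dynamics}
Player $i$ measures the failure of \eqref{VI} by a \emph{gap} $R_i(u_i,g_i)$. Unless another gap is specified, we use that of Fukushima \cite{Fukushima}:
\begin{equation}\label{gap1}
R_i:=\max_{z\in U_i}\Big\{\ip{g_i}{u_i-z}-\tfrac12|u_i-z|^2\Big\}.
\end{equation}
The maximizer is $y_i:=\Pi_{U_i}(u_i-g_i)$, and the player's direction is the projected gradient step $d_i:=y_i-u_i$. Without constraints, $R_i=\frac12|g_i|^2$ and $d_i=-g_i$. We write $R_i(u)$, $y_i(u)$ and $d_i(u)$ for these quantities at $g_i=G_i(u)$.

Let $V(u):=\max_iR_i(u)$. For a margin $\theta\in[0,1)$, the admissible shares of speed are
\[
\Lambda_\theta(u):=\{\lambda\in\Delta:\ \lambda_i=0\text{ if }R_i(u)<(1-\theta)V(u)\}.
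\]
The dynamics are
\begin{equation}\label{law}
\dot u_i=\rho(V(u))\,\lambda_i\,d_i(u),\qquad\lambda\in\Lambda_0(u),
\end{equation}
with $\dot u=0$ when $V(u)=0$. The common factor is of the type used in \cite{PKB}:
\[
\rho(v):=k\big(v^{-\alpha_1/2}+v^{-\alpha_2/2}\big),
\]
where $k>0$, $\alpha_1\in(0,1)$ and $\alpha_2<0$. When several players are tied, \eqref{law} allows any split of the speed among them. Our results hold for all solutions, so no particular split has to be computed.

\subsection{Fixed-Time NES in Uniform P-Games}
\begin{assumption}\label{A2}
There exists $\kappa>0$ such that
\begin{equation}\label{P}
\max_i\,\ip{G_i(u)-G_i(w)}{u_i-w_i}\geq\kappa|u-w|^2
\end{equation}
for all $u,w\in U$. Moreover, either (a) $U=\R^n$, or (b) $G$ is $L$-Lipschitz on $U$. \QEDB
\end{assumption}

A game that satisfies \eqref{P} is a \emph{uniform P-game}. It has exactly one Nash equilibrium $u^*$ \cite[Sec. 3.5]{FP}. Strong monotonicity is \eqref{P} with a sum in place of the maximum. Hence the class contains every game that is strongly monotone after a positive rescaling of the costs. For scalar actions, an affine map $G(u)=Au+b$ on $\R^N$ satisfies \eqref{P} for some $\kappa>0$ if and only if $A$ is a P-matrix \cite{GN}.

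Define $c:=2\kappa/N$ in case (a), and $c:=2\kappa/(N(1+2\kappa+2L))$ otherwise. Let
\begin{equation}\label{Tstar}
T^*:=\frac{2}{kc}\left(\frac1{\alpha_1}-\frac1{\alpha_2}\right).
\end{equation}
Any positive value of $T^*$ can be obtained by the choice of $k$.

\begin{theorem}\label{thm1}
Under Assumptions \ref{A1} and \ref{A2}, the Nash equilibrium is fixed-time stable for \eqref{law} with bound $T^*$. \QEDB
\end{theorem}

\begin{remark}
The law \eqref{law} also covers the potential games of \cite{PKB}. There, $U=\R^n$ and $G=\nabla P$, where $P$ is radially unbounded, has a unique minimizer $u^*$, and satisfies $P-P(u^*)\leq|G|^2/(2\kappa)$. The function $E:=\kappa(P-P(u^*))/N$ satisfies $E\leq V$. Since $v\rho(v)$ is increasing, $\dot E=-cV\rho(V)\leq-cE\rho(E)$ with $c=2\kappa/N$. By \eqref{integral} below, the bound $T^*$ holds again. \QEDB
\end{remark}

The discontinuity of \eqref{law} can be removed. For $\theta\in(0,1)$, consider the continuous dynamics
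\begin{equation}\label{lawc}
\dot u_i=\rho(V)\,\frac{[R_i-(1-\theta)V]_+}{\sum_j[R_j-(1-\theta)V]_+}\,d_i,
\end{equation}
again with $\dot u=0$ when $V=0$. Consider also the iteration in which, at step $l$, any one player $i$ with $R_i(u^l)=V(u^l)$ sets
\begin{equation}\label{lawd}
u_i^{l+1}=u_i^l+h\,d_i(u^l),
\end{equation}
while the other players keep their actions.

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $G$ be $L$-Lipschitz on $U$. There exist $\theta^*,h^*\in(0,1)$, depending only on $(n_1,\ldots,n_N,\kappa,L)$, such that:
\begin{enumerate}
\item For $\theta\in(0,\theta^*]$, the Nash equilibrium is fixed-time stable for \eqref{lawc} with bound $3T^*$.
\item For $h\in(0,h^*]$ and $u^0\in U$, the iteration \eqref{lawd} satisfies $V(u^l)\leq2e^{-chl/4}V(u^0)$, and $u^l\to u^*$ at a linear rate. \QEDB
\end{enumerate}
\end{theorem}

The thresholds come from a compactness argument, and we do not estimate them.

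\subsection{Model-Free NES in Uniform P-Games}
Let $U_i=\R$ for all $i$. Then \eqref{lawc} has the form $\dot u_i=f_i(G(u))$, where $f:\R^N\to\R^N$ is continuous. We combine $f$ with the estimator of \cite{PKB}. Player $i$ measures only its own cost, keeps a vector $x_i\in\R^N$, and exchanges it with its neighbors $\mathcal{N}_i$ in a fixed graph:
\begin{subequations}\label{ES}
\begin{align}
u_i&=\hat u_i+a\mu_i,\qquad\dot{\hat u}_i=f_i(x_i),\\
\varepsilon_1\dot x_{ij}&=\sum_{l\in\mathcal{N}_i}(x_{lj}-x_{ij})+b_{ij}\Big(\frac2aJ_i(u)\mu_i-x_{ij}\Big).
\end{align}
\end{subequations}
Here $a,\varepsilon_1,\varepsilon_2>0$, $b_{ij}$ is the Kronecker symbol, and $\mu_i(t)=\cos(\omega_it/\varepsilon_2+\varphi_i)$ with arbitrary phases $\varphi_i$.

\begin{theorem}\label{thm3}
In the setting of Theorem \ref{thm2}, let $\theta\in(0,\theta^*]$, $U_i=\R$ and $J_i\in\mathcal{C}^2$. Let the graph be undirected and connected, and let the $\omega_i$ be positive and distinct. There exists $\chi\in\mathcal{K}_\infty$ such that for all $\delta,\nu>0$ there exists $\eta^*>0$ with the following property. If
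\[
\eta:=\varepsilon_1+a+\frac{\varepsilon_2}{a\varepsilon_1}\leq\eta^*,
\]
then every maximal solution of \eqref{ES} with $|\hat u(0)-u^*|\leq\delta$ and $|x(0)|\leq\delta$ is complete and satisfies:
\begin{enumerate}
\item $|u(t)-u^*|\leq\chi(|\hat u(0)-u^*|)+\nu$ for all $t\geq0$.
\item $|u(t)-u^*|\leq\nu$ for all $t\geq3T^*$. \QEDB
\end{enumerate}
\end{theorem}

\subsection{NES in P$_0$-Games and a Converse}
A game is a \emph{P$_0$-game} if for all distinct $u,w\in U$ there is a player $i$ with
\begin{equation}\label{P0}
u_i\neq w_i\quad\text{and}\quad\ip{G_i(u)-G_i(w)}{u_i-w_i}\geq0.
\end{equation}
This class contains the uniform P-games and all monotone games, including bilinear zero-sum games. For it we drop the factor $\rho$ and use
\begin{equation}\label{unit}
u_i'=\lambda_i\,d_i(u),\qquad\lambda\in\Lambda_0(u),
\end{equation}
where the prime denotes the derivative with respect to a time variable $s$. We also change the gaps, and redefine $V$ and $\Lambda_0$ accordingly.

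If $U_i$ is compact, fix a probability measure $\pi_i$ whose support has convex hull $U_i$, and set
\begin{equation}\label{gap2}
\begin{aligned}
R_i&:=\tfrac12\textstyle\int[\ip{g_i}{u_i-z}]_+^2\,d\pi_i(z),\\
d_i&:=\textstyle\int[\ip{g_i}{u_i-z}]_+\,(z-u_i)\,d\pi_i(z).
\end{aligned}
\end{equation}
For a simplex with the uniform measure on its vertices, $d_i$ is the Brown--von Neumann--Nash direction, see \cite{HS}. If $U_i=\R$, let $\sigma_i:=\operatorname{sgn}g_i$ and set
\begin{equation}\label{gap3}
R_i:=e^{\sigma_iu_i}\frac{g_i^2}{1+g_i^2},\qquad d_i:=-\frac{2e^{\sigma_iu_i}}{(1+g_i^2)^2}\,g_i.
\end{equation}
Here $d_i$ is a positive multiple of $-g_i$, so \eqref{unit} is still gradient play with state-dependent speeds.

\begin{theorem}\label{thm4}
Consider a P$_0$-game that satisfies Assumption \ref{A1}, and let $\mathcal{E}$ be its set of Nash equilibria.
\begin{enumerate}
\item If $U$ is compact, then $\mathcal{E}$ is UGAS for \eqref{unit}, \eqref{gap2}.
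\item Let $U_i=\R$ for all $i$. Suppose that $\mathcal{E}$ is nonempty and bounded, or that it has an isolated point. Then $\mathcal{E}$ is compact, is a singleton in the latter case, and is UGAS for \eqref{unit}, \eqref{gap3}. \QEDB
\end{enumerate}
\end{theorem}

For the converse, let $U_i=\R$ for all $i$. We call \eqref{DI} \emph{improvement dynamics} if $F$ is regular and
\begin{equation}\label{improve}
v_iG_i(u)\leq0\quad\text{for all }i,\text{ all }u,\text{ and all }v\in F(u).
\end{equation}
Such dynamics are memoryless and time-invariant, but they may be discontinuous and may be designed with full knowledge of the game. A \emph{reduced game} is obtained by freezing the actions of some players (possibly none) and adding to each remaining cost a term linear in that player's action, such as a price.

\begin{theorem}\label{thm5}
Let Assumption \ref{A1} hold with $U_i=\R$ for all $i$ and $G\in\mathcal{C}^1$. The following are equivalent:
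\begin{enumerate}
\item The game is a P$_0$-game.
\item Every isolated Nash equilibrium of every reduced game is UGAS for \eqref{unit}, \eqref{gap3}, applied to that game.
\item Every isolated Nash equilibrium of every reduced game is locally asymptotically stable for some improvement dynamics of that game. \QEDB
\end{enumerate}
\end{theorem}

\begin{remark}
For $G(u)=Au+b$ with no vanishing principal minor, Theorems \ref{thm1} and \ref{thm5} give a dichotomy. Either $A$ is a P-matrix, and \eqref{law} solves every reduced game in fixed time, or the unique equilibrium of some reduced game is not even locally asymptotically stable for any improvement dynamics. \QEDB
\end{remark}

\section{Stability and Convergence Analysis}
\label{sec_proofs}
Steps 0 and 1 establish an identity common to the three gaps. Steps 2 to 6 then prove the five theorems in order.

\vspace{0.1cm}\noindent
\textsl{Step 0: Properties of the Gaps.}
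Each of the gaps \eqref{gap1}, \eqref{gap2} and \eqref{gap3} is $\mathcal{C}^1$ in $(u_i,g_i)$. For $u_i\in U_i$ it is nonnegative, it vanishes exactly when \eqref{VI} holds, and it satisfies
\begin{equation}\label{passive}
\nabla_{g_i}R_i=-d_i,\qquad q_i:=-\ip{\nabla_{u_i}R_i}{d_i}\geq0.
\end{equation}
Indeed, for \eqref{gap1} the maximizer is unique, so $\nabla_{g_i}R_i=-d_i$ and $\nabla_{u_i}R_i=g_i+d_i$. The projection satisfies
\begin{equation}\label{proj}
\ip{g_i+d_i}{z-y_i}\geq0,\qquad\forall z\in U_i.
\end{equation}
Taking $z=u_i$ gives $q_i\geq0$, and substitution in \eqref{gap1} gives
\begin{equation}\label{split}
R_i=q_i+\tfrac12|d_i|^2.
\end{equation}
Thus $R_i=0$ if and only if $d_i=0$, which is equivalent to \eqref{VI}. Without constraints, $q_i=0$.

For \eqref{gap2}, differentiation gives $q_i=2R_i\int[\ip{g_i}{u_i-z}]_+d\pi_i(z)$. For \eqref{gap3}, we have $\partial R_i/\partial u_i=\sigma_iR_i$, and hence $q_i=R_i|d_i|$. These two gaps are therefore \emph{strict}: $q_i>0$ whenever $R_i>0$.

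In all cases $d_i$ is continuous and tangent to $U_i$, and $\Lambda_0$ is upper semicontinuous with compact convex values. For \eqref{gap1}, we also have $\rho(V)|d_i|\leq\rho(V)\sqrt{2V}\to0$ as $V\to0$. Hence \eqref{law}, \eqref{lawc} and \eqref{unit} have regular right-hand sides.

\vspace{0.1cm}\noindent
\textsl{Step 1: An Identity for Tied Players.}
Along a solution $u(s)$ we write $g(s):=G(u(s))$, and we treat $d_i$, $q_i$, $R_i$ and $V$ as functions of $s$.

\begin{lemma}\label{lem1}
For each of the three gaps, every solution of \eqref{unit} satisfies, for a.e.\ $s$ and every $i$,
\begin{equation}\label{key}
\gamma\lambda_i=\ip{g_i'}{u_i'}+\lambda_i^2q_i,\qquad\text{where }\gamma:=-V'.
\end{equation}
\end{lemma}

\textsl{Proof:} The functions $u$, $g$ and $V$ are locally Lipschitz in $s$. Take an interior time at which they are differentiable and \eqref{unit} holds. By \eqref{passive},
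\begin{equation}\label{Rdot}
R_i'=-\ip{g_i'}{d_i}-\lambda_iq_i.
\end{equation}
If $\lambda_i=0$, both sides of \eqref{key} vanish. If $\lambda_i>0$, the nonnegative function $V-R_i$ vanishes at this time, so $V'=R_i'$. Multiplying \eqref{Rdot} by $-\lambda_i$ gives \eqref{key}. \hfill$\blacksquare$

The number $\gamma$ in \eqref{key} is the same for all players, so we may estimate it with any moving player we choose.

\vspace{0.1cm}\noindent
\textsl{Step 2: Fixed-Time Convergence.}
In Steps 2 to 4 the gap is \eqref{gap1}.

\begin{lemma}\label{lem2}
Under Assumptions \ref{A1} and \ref{A2}, every solution of \eqref{unit} satisfies $V'\leq-cV$ a.e. \QEDB
\end{lemma}

\textsl{Proof:} Take a time as in Lemma \ref{lem1}. Applying \eqref{P} to $u(s+h)$ and $u(s)$, dividing by $h^2$ and letting $h\to0$, we find a player $i$ with $\ip{g_i'}{u_i'}\geq\kappa|u'|^2$. Let $j$ be a player with the largest share, so that $\lambda_j\geq1/N$ and $R_j=V$. We claim that
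\begin{equation}\label{claim}
\gamma\lambda_j\geq\kappa|u'|^2.
\end{equation}
If $u'=0$, this follows from \eqref{key} for $j$. Otherwise \eqref{key} for $i$ gives $\gamma\lambda_i\geq\kappa|u'|^2>0$. Then $\gamma>0$, and \eqref{claim} follows from $\lambda_j\geq\lambda_i$.

Since $|u'|\geq\lambda_j|d_j|$, \eqref{claim} gives $\lambda_j|d_j|^2\leq\gamma/\kappa$. In case (a), we conclude that $V=\frac12|d_j|^2\leq N\gamma/(2\kappa)=\gamma/c$. Otherwise $|g'|\leq L|u'|$, so \eqref{key} and \eqref{claim} yield
\[
\lambda_j^2q_j\leq\gamma\lambda_j+L|u'|^2\leq\gamma\lambda_j(1+L/\kappa).
\]
By \eqref{split}, $V\leq N\gamma\big(1+L/\kappa+1/(2\kappa)\big)=\gamma/c$. \hfill$\blacksquare$

We also need the standard error bound
\begin{equation}\label{error}
|u-u^*|\leq C_0\sqrt{V(u)},\qquad\forall u\in U.
\end{equation}
In case (a), $G(u^*)=0$, and \eqref{P} gives $\kappa|u-u^*|\leq\max_i|g_i|=\sqrt{2V}$. In case (b), put $\tilde u:=u-u^*$ and $\tilde g:=G(u)-G(u^*)$. Adding \eqref{proj} with $z=u_i^*$ to \eqref{VI} at $u^*$ with $z=y_i$ gives $\ip{\tilde g_i+d_i}{\tilde u_i+d_i}\leq0$. Hence $\ip{\tilde g_i}{\tilde u_i}\leq(1+L)|\tilde u||d_i|$, and \eqref{P} and \eqref{split} give $\kappa|\tilde u|\leq(1+L)\sqrt{2V}$.

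Now take a solution of \eqref{law}. On an interval where $V>0$, the change of time $ds=\rho(V)dt$ turns it into a solution of \eqref{unit}. Thus $\dot V\leq-cV\rho(V)$ a.e.\ on $\{V>0\}$, while $\dot V=0$ a.e.\ on $\{V=0\}$. So $V$ is nonincreasing. By \eqref{error} and the continuity of $V$, maximal solutions are complete and admit a bound $\chi\in\mathcal{K}_\infty$. Splitting the following integral at $v=1$ gives
\begin{equation}\label{integral}
\frac1c\int_0^\infty\frac{dv}{v\rho(v)}\leq\frac{2}{kc}\left(\frac1{\alpha_1}-\frac1{\alpha_2}\right)=T^*.
\end{equation}
Hence $V=0$ for $t\geq T^*$, which proves Theorem \ref{thm1}. \hfill$\blacksquare$

\vspace{0.1cm}\noindent
\textsl{Step 3: Approximate Ties and Sampling.}
With a positive margin, Lemma \ref{lem1} no longer applies. We show that its conclusion survives over a fixed horizon, uniformly over games and initial conditions.

\begin{lemma}\label{lem3}
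In the setting of Theorem \ref{thm2}, there is $\theta^*\in(0,1)$, depending only on $(n_1,\ldots,n_N,\kappa,L)$, with the following property. Let $\theta\leq\theta^*$, and let $u:[0,2/c]\to U$ be absolutely continuous with
\begin{equation}\label{lag}
u_i'(s)=\lambda_i(s)\big(y_i(u(\tau(s)))-u_i(s)\big)\quad\text{a.e.},
\end{equation}
where $\lambda$ and $\tau$ are measurable, $[s-\theta]_+\leq\tau(s)\leq s$, and $\lambda(s)\in\Lambda_\theta(u(\tau(s)))$. Then
\begin{equation}\label{approx}
V(s)\leq\big(e^{-cs}+\tfrac15\big)V(0),\qquad\forall s\in[0,2/c].
\end{equation}
\end{lemma}

\textsl{Proof:} Here $C$ denotes constants that depend only on the listed parameters. The map $y$ is $(1+L)$-Lipschitz, so
\[
|u'(s)|\leq\sqrt{2NV(0)}+(2+L)\max_{r\leq s}|u(r)-u(0)|.
\]
Gronwall's inequality gives $|u'|\leq C\sqrt{V(0)}$, which settles the case $V(0)=0$. For $r>0$, replacing $u$, $U$ and $G(\cdot)$ by $u/r$, $U/r$ and $G(r\,\cdot)/r$ preserves $\kappa$, $L$ and \eqref{lag}, and divides the gaps by $r^2$. We may therefore assume $V(0)=1$. Then $u-u(0)$, $g-g(0)$ and $d$ are bounded by $C$ and are $C$-Lipschitz in $s$.

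Write \eqref{lag} as $u_i'=\lambda_i(d_i+\xi_i)$, where $\xi_i:=y_i(\tau)-y_i(s)$ satisfies $|\xi_i|\leq C\theta$. The vector $w_i:=g_i+d_i$ need not be bounded by $C$. However, \eqref{proj} at the times $s$ and $\tau$ gives
\[
0\leq\ip{w_i(s)}{\xi_i}\leq\ip{w_i(s)-w_i(\tau)}{\xi_i}\leq C\theta^2.
\]
Since $\nabla_{u_i}R_i=w_i$, equation \eqref{Rdot} holds up to an error $C\theta^2$. As $q_i\geq0$, we get $R_i'\leq C$. So $R_i$ and $q_i$ are bounded by $C$, and then they are $C$-Lipschitz. The condition on $\lambda$ now implies $0\leq\lambda_i(V-R_i)\leq C\theta$.

Suppose that \eqref{approx} fails along a sequence of games and paths with $\theta\to0$. We may assume that either all of these games are unconstrained or none is. Along a subsequence, $u-u(0)$, $g-g(0)$, $d$, $q_i$ and $R_i$ converge uniformly, while $\lambda$ and the derivatives converge weakly$^*$ in $L^\infty$. Each product in the relations above has at most one weakly convergent factor. Hence the limits satisfy, a.e.,
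\[
u_i'=\lambda_id_i,\quad\lambda\in\Delta,\quad\lambda_i(V-R_i)=0,
\]
together with \eqref{split}, \eqref{Rdot}, $V=\max_iR_i$ and $q_i\geq0$ (with $q_i=0$ in case (a)). The increments of the limits $u$ and $g$ between any two times satisfy \eqref{P} and the Lipschitz bound. These are the only facts used to derive \eqref{key} and Lemma \ref{lem2}. So the limit satisfies $V(s)\leq e^{-cs}$, which contradicts uniform convergence. \hfill$\blacksquare$

Since $e^{-1}+\frac15<e^{-1/2}$, \eqref{approx} gives $V(s)\leq\frac65V(0)$ on $[0,2/c]$, and $V(s)\leq e^{-1/2}V(0)$ on $[1/c,2/c]$.

Take a solution of \eqref{lawc}, and change time by $ds=\rho(V)dt$ while $V>0$. The resulting vector field is bounded by $(2+L)|u-u^*|$, so the path extends to all $s\geq0$ without reaching $u^*$. It satisfies \eqref{lag} with $\tau(s)=s$. Applying Lemma \ref{lem3} from every starting time, we obtain
\[
V(s)\leq\tfrac65V(0),\qquad V(s+1/c)\leq e^{-1/2}V(s),
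\]
for all $s\geq0$. With \eqref{error}, the first inequality gives completeness and the bound $\chi$. It also shows that no solution can leave $u^*$, because it applies from starting times at which $V$ is arbitrarily small.

By the second inequality, $\ln V$ visits an interval of length $b$ at no more than $1+2b$ points of any arithmetic progression with step $1/c$. So it spends $s$-time at most $(1+2b)/c$ in that interval. The function $z\mapsto1/\rho(e^z)$ is at most $1/k$, and its superlevel sets are intervals because $\rho(e^z)$ is convex. Integrating over these level sets and using \eqref{integral},
\[
\int_0^\infty\frac{ds}{\rho(V(s))}\leq\frac1{kc}+\frac2c\int_0^\infty\frac{dv}{v\rho(v)}\leq3T^*.
\]
The left side bounds the original time during which $V>0$. This proves item 1) of Theorem \ref{thm2}.

For item 2), let $\bar h:=-\ln(1-h)\geq h$, and choose $h^*$ so that $\bar h\leq\min\{\theta^*,1/c\}$. One step of \eqref{lawd} is the solution of \eqref{lag} over a period $\bar h$, with $\tau$ frozen at the start of the period and $\lambda$ a vertex of $\Delta$. A block of $m:=\lceil1/(c\bar h)\rceil$ steps lasts between $1/c$ and $2/c$. Therefore
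\[
V(u^l)\leq\tfrac65e^{-\lfloor l/m\rfloor/2}V(u^0)\leq2e^{-chl/4}V(u^0),
\]
and \eqref{error} completes the proof of Theorem \ref{thm2}. \hfill$\blacksquare$

\vspace{0.1cm}\noindent
\textsl{Step 4: The Model-Free Dynamics.}
We use the separation of time scales of \cite{PKB}, with a direct estimate. Let $\chi$ be given by Theorem \ref{thm2}, let $T:=3T^*$, and let $\tilde x_{ij}:=x_{ij}-G_j(\hat u)$. Let $X$ bound $|\tilde x(0)|$ over the allowed initial conditions. Let $t_e\leq\infty$ be the first time at which $|\hat u-u^*|=\chi(\delta)+1$ or $|\tilde x|=X+1$. Up to $t_e$, we have $|\dot{\hat u}|\leq C$, where $C$ now denotes constants that do not depend on the solution or on $(a,\varepsilon_1,\varepsilon_2)$, provided $\eta\leq1$. Moreover,
\[
\varepsilon_1\dot{\tilde x}=-M\tilde x+w+O(\varepsilon_1).
\]
Here $M:=\mathcal{L}\otimes I_N+\operatorname{diag}(b_{ij})$, with $\mathcal{L}$ the graph Laplacian, and $w_{ij}:=b_{ij}(\frac2aJ_i(u)\mu_i-G_i(\hat u))$. The matrix $M$ is positive definite because the graph is connected and $b_{jj}=1$. By Taylor's formula,
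\[
w_{ii}=\frac2aJ_i(\hat u)\mu_i+\sum_j\frac{\partial J_i}{\partial u_j}(\hat u)\,(2\mu_i\mu_j-b_{ij})+O(a).
\]
Since the frequencies are distinct, $\mu_i$ and $2\mu_i\mu_j-b_{ij}$ have primitives of size $O(\varepsilon_2)$. Their coefficients, and the time derivatives of these coefficients, are $O(1/a)$. Variation of constants and one integration by parts give
\[
|\tilde x(t)|\leq Xe^{-mt/\varepsilon_1}+C\eta
\]
up to $t_e$, where $m>0$ is the least eigenvalue of $M$. For small $\eta$, it follows that $|\tilde x|\leq X+\frac12$. Also, $f$ is uniformly continuous on compact sets. Hence the integral of $|\dot{\hat u}-f(G(\hat u))|$ over intervals of length at most $2T$ before $t_e$ tends to zero with $\eta$, uniformly in the interval and the solution.

Let $\zeta:=\frac12\min\{\nu,\delta,1\}$. For small $\eta$, whenever $t_0\leq t\leq\min\{t_0+2T,t_e\}$, we have
\[
|\hat u(t)-u^*|\leq\begin{cases}\chi(|\hat u(t_0)-u^*|)+\zeta,&t<t_0+T,\\ \zeta,&t\geq t_0+T.\end{cases}
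\]
Otherwise the Arzel\`a--Ascoli theorem would give, as $\eta\to0$, a solution of \eqref{lawc} that violates Theorem \ref{thm2}. Taking $t_0=0,T,2T,\ldots$ shows that $t_e=\infty$ and that $\hat u$ satisfies both bounds of Theorem \ref{thm3} with $\nu/2$ in place of $\nu$. Finally, $|u-\hat u|\leq a\sqrt N\leq\nu/2$ for small $\eta$. \hfill$\blacksquare$

\vspace{0.1cm}\noindent
\textsl{Step 5: Convergence in P$_0$-Games.}
The player supplied by \eqref{P0} may have a very small share. We handle this by applying \eqref{P0} to nested groups of the fastest players.

\begin{lemma}\label{lem4}
Consider a P$_0$-game that satisfies Assumption \ref{A1}, with the gap \eqref{gap2} or \eqref{gap3}. Let $K=\prod_iK_i\subset U$ be compact and let $v>0$. There is $\gamma_0>0$ such that every solution of \eqref{unit} in $K$ satisfies $V'\leq-\gamma_0$ a.e.\ on $\{V\geq v\}$. \QEDB
\end{lemma}

\textsl{Proof:} On $K$, let $L$ be a Lipschitz constant of $G$, and let $D$ bound all $|d_i|$. By strictness and compactness, there is $q>0$ such that $q_i\geq q$ whenever $R_i\geq v$. Take a time $s$ as in Lemma \ref{lem1} with $V\geq v$. Relabel the players so that $\lambda_1\geq\cdots\geq\lambda_N$, and put $\lambda_{N+1}:=0$.

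Fix $m$ with $\lambda_m>0$. For $i\leq m$ we have $q_i\geq q$, and hence $u_i'\neq0$. Let $w^h\in K$ agree with $u(s+h)$ for the first $m$ players, and with $u(s)$ for the others. For small $h>0$, \eqref{P0} gives an index $i\leq m$ with
\[
\ip{G_i(w^h)-g_i(s)}{u_i(s+h)-u_i(s)}\geq0.
\]
Also, $|g(s+h)-G(w^h)|\leq hL\sqrt ND\lambda_{m+1}+o(h)$. Letting $h\to0$ along a sequence on which $i$ is constant, we get
\[
\ip{g_i'}{u_i'}\geq-qB\lambda_{m+1}\lambda_i,\qquad B:=L\sqrt ND^2/q.
\]
Substituting in \eqref{key}, dividing by $q\lambda_i$, and using $\lambda_i\geq\lambda_m$, we obtain
\[
\lambda_m\leq\gamma/q+B\lambda_{m+1}.
\]
For the last $m$ with $\lambda_m>0$, this shows $\gamma>0$. Backward induction then gives $1/N\leq\lambda_1\leq(1+B)^{N-1}\gamma/q$. We may thus take $\gamma_0:=q(1+B)^{1-N}/N$. \hfill$\blacksquare$

If $U$ is compact, Lemma \ref{lem4} with $K=U$ shows that $V$ is nonincreasing and tends to zero uniformly over solutions. Since $V$ is continuous and its zero set is $\mathcal{E}$, item 1) of Theorem \ref{thm4} follows.

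For item 2) we must first confine the solutions. We use a degree argument of the type in \cite{GS}. Let $\mathcal{A}$ consist of one isolated point of $\mathcal{E}$ if there is such a point, and let $\mathcal{A}:=\mathcal{E}$ otherwise. Choose $u^*\in\mathcal{A}$ and a bounded open set $\Omega\supset\mathcal{A}$ with $\overline\Omega\cap\mathcal{E}=\mathcal{A}$. Put
\[
p:=\tfrac12\min_{\partial\Omega}|G|_\infty>0,\qquad b:=\max_{w\in\overline\Omega}|w|_\infty.
\]
By \eqref{P0}, the map $w\mapsto(1-r)G(w)+r(w-u^*)$ vanishes only at $u^*$ for $r\in(0,1]$. Hence the Brouwer degree of $G$ on $\Omega$ is one.

Fix $u\notin\overline\Omega$. For each integer $l\geq1$, the map with components $G_i(w)-p\tanh(l(u_i-w_i))$ has the same degree as $G$, so it has a zero in $\Omega$. A limit point $w\in\overline\Omega$ of these zeros satisfies $G_i(w)=p\operatorname{sgn}(u_i-w_i)$ whenever $u_i\neq w_i$. Since $u\neq w$, \eqref{P0} gives a player $i$ with $\operatorname{sgn}(u_i-w_i)\,G_i(u)\geq p$. For this player, $|g_i|\geq p$ and $\sigma_iu_i\geq\sigma_iw_i\geq-b$. Therefore
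\begin{equation}\label{outside}
V(u)\geq v_0:=e^{-b}\frac{p^2}{1+p^2},\qquad\forall u\notin\overline\Omega.
\end{equation}
In particular, $\mathcal{E}=\mathcal{A}$.

Suppose that $|u_i|>\ln(1/v_0)$ and that $|u_i|$ has a positive derivative. Then $\lambda_i>0$ and $\sigma_iu_i=-|u_i|$, so $V=R_i\leq e^{-|u_i|}<v_0$. But $|u_i|>b$ implies $u\notin\overline\Omega$, which contradicts \eqref{outside}. Thus every cube $[-r,r]^N$ with $r\geq\ln(1/v_0)$ is forward invariant. Applying Lemma \ref{lem4} on these cubes, as in item 1), proves Theorem \ref{thm4}. \hfill$\blacksquare$

\vspace{0.1cm}\noindent
\textsl{Step 6: The Converse.}
Reduced games inherit Assumption \ref{A1} and property \eqref{P0}. So 1) implies 2) in Theorem \ref{thm5}, by Theorem \ref{thm4}. Since \eqref{unit}, \eqref{gap3} are improvement dynamics, 2) implies 3).

Suppose that 1) fails. A $\mathcal{C}^1$ map on $\R^N$ whose Jacobian is everywhere a P$_0$-matrix satisfies \eqref{P0} \cite{MR}. Hence, at some $\bar u$, the principal minor of the Jacobian of $G$ indexed by some set $S$ is negative. Freeze the players outside $S$ at $\bar u$, and subtract $G_i(\bar u)u_i$ from $J_i$ for $i\in S$. The pseudo-gradient $H$ of this reduced game vanishes at $u^*:=\bar u_S$ and is a diffeomorphism near $u^*$. So $u^*$ is an isolated Nash equilibrium, and the index of $H$ at $u^*$ is $-1$.

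Assume that improvement dynamics $F$ render $u^*$ locally asymptotically stable. By the converse Lyapunov theorem for regular inclusions \cite{TP}, there is a smooth function $W$ with a strict local minimum at $u^*$ such that $\ip{\nabla W(u)}{v}<0$ for all $u\neq u^*$ near $u^*$ and all $v\in F(u)$. The gradient of a function has index $+1$ at an isolated critical point that is a local minimum \cite{Amann}.

Fix such a point $u$, and let $Z:=\{i:H_i(u)=0\}$. We claim that some $v\in F(u)$ has $v_i=0$ for all $i\in Z$. If not, separation gives a vector $\xi$ supported on $Z$ with $\ip{\xi}{v}>0$ for all $v\in F(u)$. Choose $u^l\to u$ with $H(u^l)=H(u)+\xi/l$, and $v^l\in F(u^l)$. By \eqref{improve}, $\ip{\xi}{v^l}\leq0$. The sequence $v^l$ has a limit point in $F(u)$, a contradiction.

The vector $v$ just found is nonzero, because $\ip{\nabla W(u)}{v}<0$. By \eqref{improve}, it also satisfies $\ip{H(u)}{v}<0$. So no convex combination of $H(u)$ and $\nabla W(u)$ vanishes. Thus $H$ and $\nabla W$ have the same index at $u^*$, which is false. Hence 3) fails, and Theorem \ref{thm5} is proved. \hfill$\blacksquare$

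\section{Examples}
\label{sec_examples}
\textsl{A game in which a common speed fails.} Consider three players with scalar unconstrained actions and costs
\begin{equation}\label{ex}
J_i(u)=\tfrac12u_i^2+3u_iu_{i+1},
\end{equation}
with indices modulo three. The principal minors of the Jacobian of $G$ equal $1$ or $28$, so \eqref{P} holds with some $\kappa_3\in(0,1]$. The eigenvalues are $4$ and $-\frac12\pm\frac{3\sqrt3}{2}\mathrm{i}$. Gradient play is therefore unbounded from every point off the line $u_1=u_2=u_3$. The same holds for the reduced average dynamics of \cite{PKB}, which have the same orbits.

A solution of \eqref{law} can be computed by hand. Start from $g=m(1,1,-1)$ with $m>0$, and use the shares $\lambda=(0,\frac45,\frac15)$. Players 2 and 3 remain tied while player 1 waits. After the displacement $\frac m{13}(0,-8,2)$, the pseudo-gradient is $\frac{11}{13}m(-1,1,-1)$. Up to a sign, a cyclic shift and the factor $11/13$, this is the initial configuration. The solution is thus a polygonal spiral of $\ell_1$-length $5m$. Along it $\dot V=-\frac25V\rho(V)$, so it ends at the equilibrium within a time that does not depend on $m$.

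\textsl{The cost of constant gains.} For $N\geq4$, consider the family of games in which some three players play \eqref{ex} and the others have $J_i=\frac12u_i^2$. Suppose that one choice of gains $k_i>0$ makes $\dot u_i=-k_iG_i(u)$ asymptotically stable in all these games. For a triple of players, the characteristic polynomial is $\prod_i(z+k_i)+27\prod_ik_i$. By the Routh--Hurwitz test, stability requires $(\sum_ik_i)(\sum_i1/k_i)>28$. If the three gains are within a factor of $10$, Kantorovich's inequality bounds this product by $9\cdot121/40<28$. Applying this to consecutive triples of the sorted gains, we find
\[
\max_ik_i\big/\min_ik_i>10^{\lfloor(N-1)/2\rfloor}.
\]
So, if the gains sum to one, the rate of convergence is exponentially small in $N$ whenever the slowest player is outside the triple. The shares in \eqref{unit} also sum to one. Every game of the family satisfies \eqref{P} with $\kappa=\kappa_3/N$, so with the gap \eqref{gap1}, Lemma \ref{lem2} gives $V$ the decay rate $2\kappa_3/N^2$.

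\textsl{Jordan's game.} In three-player matching pennies \cite{Jordan}, each player wants to mismatch the next one. In mixed strategies, $U_i=[0,1]$ and $G_i(u)=2u_{i+1}-1$. The principal minors of the Jacobian equal $0$ or $8$, so this non-monotone game is a P$_0$-game. By Theorem \ref{thm4}, its unique equilibrium is UGAS for \eqref{unit}, \eqref{gap2}. This game underlies the impossibility theorem for uncoupled dynamics of Hart and Mas-Colell \cite{HMC}. That theorem does not apply here, because our players compare their gaps.

\section{Conclusions}
\label{sec_conclusions}
A network that only sets the speeds of the players can do more than accelerate gradient play. Giving priority to the largest gap yields fixed-time convergence in Lipschitz uniform P-games, and asymptotic convergence in P$_0$-games under the conditions of Theorem \ref{thm4}. In the sense of Theorem \ref{thm5}, memoryless, time-invariant improvement dynamics cannot go further. We have not determined how the thresholds $\theta^*$ and $h^*$ scale with the number of players, which P$_0$-games admit finite-time convergence at bounded speed, or whether speed rules with memory can succeed outside the P$_0$ class.

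\end{document}
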